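# One Floating-Point State-Space Channel Is as Sequential as Any RNN

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear state-space model (SSM) has a convolutional form, which runs in parallel, and a recurrent form, which runs one step at a time. Merrill, Petty and Sabharwal (2024) placed the convolutional form of S4 and Mamba in $\mathsf{TC}^0$. Assuming that the two forms agree, they concluded that these models lack the sequential power of recurrent neural networks (RNNs). *What does the recurrent form compute when every operation is rounded?* We prove that a single coordinate of it can simulate an arbitrary RNN. One stable, non-gated complex coordinate with $O(s)$ bits of precision simulates any RNN with $s$ bits of memory, online and with polynomial slowdown. One real coordinate with gates in $(0,1)$ simulates $\ell$ elementary steps in $\ell^{1+\eta}\,\mathrm{poly}(s)$ steps of its own, for any $\eta>0$, at precision $\mathrm{poly}(s)\log\ell$. Any polynomial parallel speedup for either recurrence would therefore speed up every RNN. Even constant real decay, which is Horner's rule, is $\mathsf P$-complete in floating point. In fixed point without overflow, all three recurrences are parallelizable at every precision.

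## 1 Introduction

SSMs such as S4D (Gu et al., 2022) and Mamba (Gu & Dao, 2023) are trained in parallel and run recurrently during generation. Merrill et al. (2024) asked whether this recurrence lets them solve inherently sequential problems. They proved that the convolutional form lies in $\mathsf{TC}^0$, and Chen et al. (2024) extended the bound to polynomial precision. Nonlinear RNNs, by contrast, solve $\mathsf L$-complete problems at logarithmic precision and $\mathsf P$-complete problems at polynomial precision (Merrill et al., 2026).

These upper bounds round each long sum or product once. The recurrent form rounds at every step and feeds the result back into the state. Merrill et al. (2024) note the difference and assume it is negligible. *Is the recurrence that is actually executed still a parallel computation?*

We show that it is as hard to parallelize as a general RNN, even when the state is one number. Table 1 summarizes the results.

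| Recurrence on $n$ inputs | $O(\log n)$ bits | $\mathrm{polylog}(n)$ bits | $\mathrm{poly}(n)$ bits |
|---|---|---|---|
| Convolutional form (known) | in $\mathsf{TC}^0$ | in $\mathsf{TC}^0$ | in $\mathsf{TC}^0$ |
| Fixed point (Theorem 5.1) | in $\mathsf L$ | in $\mathsf L$ | in $\mathsf L$ |
| Constant real decay (Theorem 4.8) | in $\mathsf L$ | in $\mathsf{SC}$ | **$\mathsf P$-complete** |
| Gated real (Theorem 4.5) | in $\mathsf L$ | **all of $\mathsf{SC}$** | **$\mathsf P$-complete** |
| Non-gated complex (Theorem 4.2) | **$\mathsf L$-complete** | **all of $\mathsf{SC}$** | **$\mathsf P$-complete** |
| General RNN | $\mathsf L$-complete | all of $\mathsf{SC}$ | $\mathsf P$-complete |

*Table 1: Complexity of evaluation. Bold entries concern one floating-point coordinate in recurrent form.*

The simulations give more than completeness. They keep the precision far below the sequence length and increase the length only slightly. So if either the S4D or the Mamba recurrence could be reproduced with polynomial work in parallel time $n^{0.99}\mathrm{poly}(p)$ at precision $p$, every RNN would have a comparable speedup (Corollary 4.10).

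Rounding is a known source of nonlinearity (Foerster, 2017). Lefaucheux et al. (2023) use it to simulate counter machines, with a non-diagonal matrix connecting several registers. Li et al. (2024) ask whether $\mathsf{TC}^0$ bounds for transformers survive rounding after every addition. Petty et al. (2026) use rounding to recognize $(aa)^*$ with a Gated DeltaNet that has nonnegative eigenvalues.

For diagonal SSMs, earlier results point to weakness. Nowak et al. (2026) show that nonnegative floating-point recurrences cannot do modular counting. Shakerinava et al. (2026) show that one complex diagonal layer tracks only abelian groups. Our theorems are consistent with both. The first result concerns a single pass over the input, whereas our real construction rereads it. The second composes the affine updates exactly.

## 2 Background

### 2.1 Channels of State-Space Models

A diagonal SSM layer consists of independent scalar recurrences, which we call *channels*. We study a channel after discretization and input projection.

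**Definition 2.1 (Channel).** Given an initial state $h_0$, gates $a_t$ and inputs $b_t$, the *convolutional form* is

$$\bar h_t=\Big(\prod_{k=1}^t a_k\Big)h_0+\sum_{j=1}^t\Big(\prod_{k=j+1}^t a_k\Big)b_j ,$$

computed exactly and rounded only for output. The *recurrent form* computes $h_t=a_th_{t-1}+b_t$, rounding after every real operation.

A channel is *non-gated complex* if every $a_t$ equals one $\lambda\in\mathbb C$ with $|\lambda|<1$, as in S4D. It is *gated real* if all values are real and $a_t\in(0,1)$, as in Mamba. It has *constant decay* if, in addition, all gates are equal.

### 2.2 Floating-Point Arithmetic

A float of precision $p$ is a number $m2^e$ with $m,e\in\mathbb Z$ and $|m|<2^p$. Let $\mathrm{fl}$ round to the nearest float. Our constructions never meet an exact tie, so any tie rule may be used. A real channel computes

$$h_t=\mathrm{fl}(\mathrm{fl}(a_th_{t-1})+b_t).$$

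With gate $\alpha+i\beta$ and input $u+iv$, a complex channel sends $x+iy$ to $x'+iy'$, where

$$x'=\mathrm{fl}\big(\mathrm{fl}(\mathrm{fl}(\alpha x)-\mathrm{fl}(\beta y))+u\big),\qquad y'=\mathrm{fl}\big(\mathrm{fl}(\mathrm{fl}(\alpha y)+\mathrm{fl}(\beta x))+v\big).$$

The *evaluation problem* asks for the bits of $h_n$. Its data are $p$-bit floats with exponents of absolute value at most $(n+p)^2$.

### 2.3 Parallel and Sequential Complexity

We write $\mathsf{TC}^0$ for $\mathsf L$-uniform threshold circuits of constant depth and polynomial size, and $\mathsf{NC}$ for uniform circuits of polylogarithmic depth and polynomial size. The class $\mathsf{SC}$ allows polynomial time and polylogarithmic space simultaneously. We have $\mathsf{TC}^0\subseteq\mathsf L\subseteq\mathsf{NC}\cap\mathsf{SC}$, and $\mathsf{NC}$ is conjectured to contain neither $\mathsf{SC}$ nor $\mathsf P$.

Iterated sums, iterated products and quotients of binary integers are computable in $\mathsf{TC}^0$ (Hesse et al., 2002). Substituting a large power of two for the variable gives iterated products of integer polynomials, and hence of Gaussian integers. So every $\bar h_t$ is computable in $\mathsf{TC}^0$.

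We also use a finer measure. The *depth exponent* of a problem with $n$ steps and $p$ bits is the infimum of those $e$ for which it has bounded fan-in circuits of size $\mathrm{poly}(n,p)$ and depth $n^e\,\mathrm{poly}(p)$. The convolutional form has depth exponent $0$. Step-by-step evaluation gives exponent at most $1$.

## 3 State Tracking as Program Evaluation

Word problems on a fixed monoid describe worlds of constant size. To compare SSMs with RNNs as their memory grows, we describe state updates by programs.

**Definition 3.1 (Program).** A program $\Pi$ on memory $z\in\{0,1\}^s$ is a sequence of instructions, each of which is $z_i\gets\neg(z_j\wedge z_k)$, $z_i\gets0$, $z_i\gets1$, or a no-op. We write $\Pi(z)$ for the final memory. The *output* of $\Pi$ is the first bit of $\Pi(0^s)$.

An RNN assigns a program $\Pi_\sigma$ to each token $\sigma$, with the token's bits entering as constants. Reading a string runs these programs in order. For example, an Elman network with $r$ units of $b$ bits needs $s=O(rb)$ and $\mathrm{poly}(r,b)$ instructions per token. The $S_5$ word problem needs constant $s$.

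The depth exponent of general RNNs is that of computing the output of a given program, with its length $\ell$ and memory $s$ in place of $n$ and $p$. Programs can iterate a hash function, so this exponent is $1$ under the usual assumption that hash chains are sequential (Boneh et al., 2018).

## 4 SSM Channels Can Simulate RNNs

We first show how the inputs control a channel's rounding. We then treat non-gated complex channels, gated real channels and constant decay in turn.

### 4.1 Controlling Where a Channel Rounds

Adding a large constant is a standard way to round a float at a chosen position. We keep such a constant in the state throughout.

Fix $N\ge1$, and let

$$d=N+12,\qquad \varepsilon=2^{-d},\qquad p\ge3d .$$

A *level* is an integer $k\in[-d,N]$. Let $M_k=3\cdot2^{p+k-2}$, and let $R_k(X)$ be the multiple of $2^k$ nearest to $X$. An *offset for level $k$* is a multiple of $2^N$ within $M_k/6$ of $M_k$.

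The floats in $[\frac23M_k,\frac43M_k]$ are exactly the multiples of $2^k$ in that interval. Hence, for an offset $O$ and $|X|\le2^{N+2}$,

$$\mathrm{fl}(O+X)=O+R_k(X).\tag{1}$$

A real number *holds payload $X$ at level $k$* if it equals $M_k+X$, where $X$ is a multiple of $2^k$ and $|X|\le2^{N+1}$. All payloads below obey this bound.

**Lemma 4.1.**

1. If a real channel holds $X$ at level $k$, its rounded product with $1\pm\varepsilon$ is an offset for level $k$ plus $R_k(X\pm\varepsilon X)$.
2. Suppose the real and imaginary parts of a complex channel hold $X,Y$ at levels $k,l$, with $|k-l|\le d-6$. The parts of its rounded product with $\lambda=1-\varepsilon+2\varepsilon i$ are offsets for these levels plus
$$R_k\big(R_k(X-\varepsilon X)-2\varepsilon Y\big)\quad\text{and}\quad R_l\big(R_l(Y-\varepsilon Y)+2\varepsilon X\big).$$
3. In both cases, a payload at level $-6$ or above is unchanged by the product.
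4. If the product has payload $Z$ at level $k$, the input of the same step can leave $R_{k'}(Z)$ at any chosen level $k'$. If $k=k'=-6$, it can also add any integer $\theta$ with $|\theta|\le2^{N+1}$. This input does not depend on the payloads.

*Proof.* Since $p\ge3d$, each $\varepsilon M_k$ is a multiple of $2^N$. So $(1\pm\varepsilon)M_k$ is an offset, and (1) gives part 1.

Multiplication by $2\varepsilon$ is exact, and $2\varepsilon M_l\le M_k/32$. So $(1-\varepsilon)M_k-2\varepsilon M_l$ is an offset for level $k$. Two applications of (1) give the real part in part 2, and the imaginary part is symmetric.

Part 3 holds because each perturbation is at most $2^{-10}$, less than half the grid spacing.

For part 4, let $O$ be the offset of the product and use the input $M_{k'}-O+\theta$, with $\theta=0$ unless $k=k'=-6$. With $j=\max(k,k')$, this is a multiple of $2^j$ of magnitude below $2^{p+j}$, so it is a float. Now apply (1). ∎

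### 4.2 Non-Gated Complex Channels Simulate RNNs Online

**Theorem 4.2 (Non-gated channel).** Let $s$ be even, $p\ge18s+60$, $\varepsilon=2^{-(6s+20)}$ and $\lambda=1-\varepsilon+2\varepsilon i$. There is an affine injection $\mathrm{enc}$ from $\{0,1\}^s$ to the complex floats with the following property. For every program $\Pi$ with $\ell$ instructions, some input word of length $O(s(s+\ell))$ takes the recurrent form from $\mathrm{enc}(z)$ to $\mathrm{enc}(\Pi(z))$, for every $z$. A fixed threshold on $\mathrm{Re}\,\mathrm{enc}(z)$ reads off $z_1$.

The channel is stable, since $|\lambda|^2=1-2\varepsilon+5\varepsilon^2<1$. Replacing each token $\sigma$ by the word for $\Pi_\sigma$ simulates an RNN on strings of every length. All exponents are $O(p)$, so one finite number format suffices. Such a channel has $2^{O(p)}$ states, so the precision is optimal up to a constant factor.

The proof builds a two-register machine from the channel, and then a sliding window of bits from the machine.

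**Lemma 4.3 (Two registers).** With the parameters of Section 4.1, the channel with gate $\lambda$ performs each of the following instructions on integer registers $(S,T)$ in $O(1)$ steps:

- **Add:** add a constant to $T$.
- **Floor$(k)$:** set $T\gets2^k\lfloor T/2^k\rfloor$.
- **Inc$(k,\theta)$:** if $2S-T\ge\theta$, add $2^k$ to $T$. This requires $2^k\mid T$.
- **Turn:** set $(S,T)\gets(T,-S)$.

Here $k\ge0$, and the registers, the integer constants and $2^k$ must stay within $2^{N-4}$ in magnitude.

*Proof.* Between operations, the two parts of the channel hold integers $X,Y$ at level $-6$. One step can add integers to both.

For $k\ge1$, consider three steps that move $Y$ to level $-d$, then to level $k$, then back to level $-6$. The payload $X$ is unchanged. In the second step the product is exact at level $-d$, so the final imaginary payload is

$$R_k\big(Y+\varepsilon(2X-Y)\big).$$

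The perturbation is smaller than $1$ in magnitude. Thus $Y$ is rounded to the nearest multiple of $2^k$, and *if $Y$ is a midpoint, it is rounded in the direction of $2X$*. In the same way we can round $X$, with midpoints going in the direction of $-2Y$.

Represent the registers by $X+iY=4i^r(S+iT)$, where $r$ counts the Turns so far. A Turn then takes no steps. For each value of $r$ modulo $4$, the operations above round the stored value $4T$, with midpoints going toward twice the stored value $4S$.

For Floor$(k)$, add $2-2^{k+1}$ to $4T$ and round to a multiple of $2^{k+2}$.

For Inc$(k,\theta)$, add $2^{k+1}$ to $4T$, making it a midpoint between multiples of $2^{k+2}$. Add $2^k-2\theta+1$ to $4S$. The direction of rounding is now the sign of

$$2(4S+2^k-2\theta+1)-(4T+2^{k+1})=4(2S-T-\theta)+2 .$$

This is never zero, and it is positive exactly when $2S-T\ge\theta$. Round, and undo the change to $4S$. ∎

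Inc can write only at or below the lowest nonzero bit of $T$. We therefore rebuild $T$ from its high bits downward, like a successive-approximation converter.

**Lemma 4.4 (Sliding window).** Encode $m$ bits as $V=\sum_{i=0}^{m-1}c_i2^{2i+1}$. Let $c^*$ be a chosen constant bit, or $\neg(c_i\wedge c_j)$ for chosen $i\ge j$. Then $O(m)$ instructions take $(V,0)$ to $(V',0)$, where

$$V'=4V+2c^*-c_{m-1}2^{2m+1}.$$

That is, they drop the oldest bit and append $c^*$. They include exactly two Turns and use magnitudes at most $2^{2m+4}$.

*Proof.* Let $W=2^{2m+1}$ and $D=2S-T$. Inc$(k,\theta)$ subtracts $2^k$ from $D$ when $D\ge\theta$. We make two passes over $k=2m,\dots,0$. Each starts with $W\mid T$, so the divisibility requirement always holds.

**First pass: appending.** Before stage $k$ we maintain

$$D=q\,2^{k+1}+(2V\bmod2^{k+1})$$

for a bit $q$, initially $0$. If $b$ is bit $k$ of $2V$, then $\lfloor D/2^k\rfloor=2q+b$.

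Choose $\tau\in\{1,2,3\}$. Apply Inc$(k,\theta2^k)$ for the two values $\theta\in\{1,2,3\}\setminus\{\tau\}$, larger first. Exactly those with $\theta\le2q+b$ fire. The invariant therefore continues with $q$ replaced by $[2q+b\ge\tau]$. For $\tau=1,2,3$ this is $q\vee b$, $q$ and $q\wedge b$, respectively.

Bit $2i+2$ of $2V$ is $c_i$. Take $\tau=1$ at stage $2i+2$, take $\tau=3$ at stage $2j+2$ if $j<i$, and take $\tau=2$ elsewhere. The pass ends with $D=c_i\wedge c_j$. Adding $1$ gives $T=U$, where $U=2V+c^*$. For constant $c^*$, take $\tau=2$ throughout and add $c^*$ instead.

**Second pass: dropping.** Turn, so that $(S,T)=(U,-V)$. Write $c=c_{m-1}$, and note that $c=1$ exactly when $V\ge W/4$. Add $W/4-1$ and apply Floor$(2m+1)$, obtaining $T=-cW$. Since $2U=cW+V'$, we now have $D=2cW+V'$.

Before stage $k$ we maintain

$$D=c\,(W+2^{k+1})+(V'\bmod2^{k+1}).$$

Apply Inc$(k,W+3\cdot2^k)$ and then Inc$(k,2^k)$. If $c=0$, the first does nothing and the second removes bit $k$ of $V'$. If $c=1$, the first removes that bit and the second subtracts $2^k$. Both cases preserve the invariant.

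The pass ends with $D=c(W+1)$. One more Inc$(0,1)$ gives $D=cW$, so $T=V'$. Turn to reach $(V',-U)$. Since $0\le U<W$, adding $W-1$ and applying Floor$(2m+1)$ clears $T$. ∎

*Proof of Theorem 4.2.* Take $m=3s$ and $N=6s+8$. Let $V(z)$ encode the window that reads $z,\neg z,z$ from oldest to newest, and set

$$\mathrm{enc}(z)=M_{-6}+4V(z)+iM_{-6}.$$

The most significant bit of the window is $z_1$, which gives the threshold readout.

Pad $\Pi$ with no-ops and split it into groups of $s$ instructions. For each instruction in a group, append its result, or a dummy bit for a no-op. Next append the negations of the $s$ current memory values. Every operand so far is among the latest $3s$ bits when it is needed. Then append the negation of the latest block of $s$ bits, three times over. The window again reads $z,\neg z,z$, now for the updated memory.

A group uses Lemma 4.4 exactly $5s$ times and so takes $O(s^2)$ steps. It makes $10s$ Turns, a multiple of four, so it ends in the state $\mathrm{enc}(z)$. ∎

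### 4.3 Gated Real Channels Simulate RNNs by Recomputation

With positive real gates, every step is nondecreasing in the state. No input word can exchange two states, so the analogue of Theorem 4.2 is false. In particular, the channel cannot simply forget a high bit while keeping a low one. It can, however, compute that bit a second time and cancel it.

**Theorem 4.5 (Gated channel).** Fix an integer $q\ge1$. A program with $s$ bits and $\ell\ge2$ instructions can be transformed into an instance of a gated real channel with

$$p=O\big((3s)^{q+1}\log\ell\big),\qquad n=O\big((3s)^{q+1}\ell^{1+1/q}\big),$$

such that $h_n>0$ if the output is $1$, and $h_n=0$ otherwise. The gates alternate between $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$, where $\varepsilon=2^{-p/3}$. The transformation takes logarithmic space. Each $b_t$ is computable in time $\mathrm{poly}(p)$ from $t$ and at most one instruction.

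We first use the gates $1+\varepsilon$ at odd steps and $1-\varepsilon$ at even steps, and rescale at the end.

**Lemma 4.6 (Readable stack).** Let $N=2H+4$. The channel can maintain a stack of at most $H$ cells with values in $\{0,1,2\}$, performing each of these instructions in $O(1)$ steps:

- **Push** a constant bit, or the value or negation of any cell that contains a bit.
- **Carry$(\tau)$**, for $\tau\in\{1,2\}$: pop the top value $v$ and add $[v\ge\tau]$ to the new top.
- **Dec:** subtract $1$ from the top.

*Proof.* Give the $i$th cell from the bottom weight $w_i=4^{H+1-i}$, and hold the weighted sum $X$ at level $-6$. The stack height is determined by the instruction sequence. Dec and pushing a constant are additions.

For Carry$(\tau)$ at cell $i$, add $(2-\tau)w_i+1$. Round to a multiple of $4w_i$ by changing level, and return to level $-6$. The rounding goes upward exactly when $v\ge\tau$.

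To push a cell's value we must add $2^k$ times bit $j$ of $X$, where $1\le k<j\le2H$ and $2^k\mid X$. Starting at an odd step, proceed as follows.

1. Add $2^{k-1}$, giving $\tilde X=X+2^{k-1}$.
2. Move to level $j+1-d$.
3. The gate $1+\varepsilon$ produces the payload $\tilde X+\varepsilon R$, where $R=R_{j+1}(\tilde X)$. Move to level $-d$.
4. The gate $1-\varepsilon$ produces $\tilde X+\varepsilon(R-\tilde X)$, because the remaining term $\varepsilon^2R$ is smaller than $\varepsilon/2$. Move to level $k$.
5. Return to level $-6$.

Since $\tilde X$ is not a multiple of $2^j$, the difference $R-\tilde X$ is nonzero. It is positive exactly when bit $j$ of $X$ is $1$. As $\tilde X$ is a midpoint at level $k$, step 4 gives the required value.

To push the negation, add $2^j$ beforehand and subtract it afterward. Idle steps pad all instructions to one even length and keep the gates aligned. ∎

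Say that a Boolean function $f$ of some bit-valued cells has *cost $(L,H')$* if each of $f$ and $\neg f$ can be pushed by a fixed sequence of at most $L$ instructions. The sequence may use $H'$ new cells. It must leave the existing stack unchanged and add only the result.

**Lemma 4.7 (Erasing intermediate values).** Let $f_1,\dots,f_r$ each have cost $(L,H')$, where $L\ge3$ and $f_j$ may read the original stack and the values $f_1,\dots,f_{j-1}$. As a function of the original stack alone, $f_r$ has cost $(3rL,\,H'+r)$.

*Proof.* Push $f_1,\dots,f_{r-1}$, and then push $g=f_r$ or $g=\neg f_r$ as desired. For $j=r-1,\dots,1$, apply Carry$(1)$, push $\neg f_j$, apply Carry$(1)$ again, and apply Dec:

$$(\dots,f_j,g)\to(\dots,f_j+g)\to(\dots,f_j+g,\neg f_j)\to(\dots,1+g)\to(\dots,g).$$

The arguments of $f_j$ are still on the stack when $\neg f_j$ is computed. Only $g$ remains at the end, after at most $r(2L+3)\le3rL$ instructions. ∎

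We apply this lemma recursively. The scheme adapts Bennett's (1989) checkpointing for reversible computation to a machine that returns one bit at a time.

*Proof of Theorem 4.5.* For literals $u,v$, push $0,u,v$ and apply Carry$(1)$. A further Carry$(2)$ leaves $u\wedge v$, while Carry$(1)$ leaves $u\vee v$. So each memory bit after one program instruction has cost $(5,3)$ as a function of the memory before it.

Let $k=(3s)^q$. Split a block of $k^j$ instructions into $k$ equal subblocks. To obtain one final memory bit, compute all $s$ bits after each of the first $k-1$ subblocks, and then the desired bit after the last. This lists at most $ks$ functions. By Lemma 4.7 and induction, the cost is

$$\big(5(3ks)^j,\ 3+jks\big).$$

Pad the program to length $k^J$, where $J=\lceil\log_k\ell\rceil$, and use constants for the initial memory. Then

$$(3ks)^J=k^{J(1+1/q)}\le(k\ell)^{1+1/q}=(3s)^{q+1}\ell^{1+1/q}.$$

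Lemma 4.6, with $H=3+Jks$ and $p=3d$, gives the stated bounds on $n$ and $p$. The final stack contains only the output bit. A last input cancels the offset and leaves that bit times $w_1$.

Now halve every gate and multiply $b_t$ by $2^{-t}$. Rounding commutes with scaling by powers of two, so this multiplies $h_t$ by $2^{-t}$.

Finally, pad all routines at the same recursion depth to equal length. An index $t$ then determines, by $J$ divisions, a path through the recursion. This path has $O(\log n)$ bits and identifies the stack positions and the program instruction needed for $b_t$. The bounds on computing the transformation follow. ∎

### 4.4 Constant Decay Is $\mathsf P$-Complete

Both simulations read a bit by cancelling two terms of opposite sign. A channel with constant real decay has neither a second coordinate nor a second gate to supply such a term. It is nevertheless hard.

**Theorem 4.8 (Horner's rule).** For every nonempty open interval $I\subseteq(\frac12,1)$, evaluating the recurrent form with a given constant gate $a\in I$ is $\mathsf P$-complete under logspace reductions.

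Appendix A gives the proof. It stores the wiring of a circuit in the digits of $a$, so that successive roundings evaluate its gates.

### 4.5 Discussion

**Corollary 4.9.** Evaluating a non-gated complex channel is $\mathsf L$-complete at logarithmic precision. For both non-gated complex and gated real channels, evaluation at polylogarithmic precision lies in $\mathsf{SC}$, and every problem in $\mathsf{SC}$ reduces to it for some polylogarithmic bound. At polynomial precision both are $\mathsf P$-complete. The reductions are $\mathsf L$-uniform projections.

*Proof.* Step-by-step evaluation takes polynomial time and $O(p+\log n)$ space.

Conversely, take a polynomial-time machine that uses space $\sigma$, a polynomial in $\log\nu$ or in $\nu$, on inputs of length $\nu$. It unrolls into a logspace-constructible program with $O(\sigma)$ bits and polynomial length. To simulate a move, the program loads each input bit in turn as a constant, keeps the one at the stored head position, and updates the configuration.

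Apply Theorem 4.2 or 4.5. In either construction, each channel input depends on at most one of the loaded bits. ∎

**Corollary 4.10.** Non-gated complex channels, gated real channels and general RNNs all have the same depth exponent.

*Proof.* A channel step is a program with $O(p+\log n)$ bits and $\mathrm{poly}(p,\log n)$ instructions. So neither channel has a larger exponent than general RNNs.

Suppose a channel has exponent $e$. The transformations in Theorems 4.2 and 4.5 have polynomial size and depth $\mathrm{poly}(s,\log\ell)$. The first treats each group of $s$ instructions separately, and the second treats each $b_t$ separately. General RNNs therefore have exponent at most $e$ in the complex case, and at most $(1+1/q)e$ for every $q$ in the real case. ∎

**Small error does not imply equal power.** In Theorem 4.2, one step introduces an error of at most $3\cdot2^N$. One coordinate is always at level $-6$, so $|h_t|\ge2^{p-7}$. Stability then gives

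$$|h_n-\bar h_n|\le n\,2^{-2p/3}\,|h_n|.$$

For $n\le2^{p/3}$, the relative difference between the two forms is at most $2^{-p/3}$. Even so, a threshold on one is a $\mathsf{TC}^0$ computation and a threshold on the other runs an arbitrary RNN. The theorems of Merrill et al. (2024) on the convolutional form stand, but numerical closeness alone does not transfer them to the recurrent form.

**Scope.** These are worst-case results. They use specially chosen gates and inputs, several channel steps per RNN step, and more precision than common hardware formats provide. We make no claim that training finds such solutions.

## 5 Restoring the Parallelism of SSMs

Each construction above lets the input change the spacing of the rounding grid. Removing this freedom removes the hardness. In *fixed-point* arithmetic, real and imaginary parts are multiples of one unit, products are rounded to the nearest multiple, and sums are exact.

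**Theorem 5.1 (Fixed-point channel).** If $|a_t|\le1$ for all $t$ and no overflow occurs, the recurrent form of a real or complex fixed-point channel is computable in logarithmic space, and hence in $\mathsf{NC}$, at every precision.

*Proof.* Each step introduces an error of at most $\sqrt2$ units, and no gate amplifies earlier errors. So $h_t$ is within $2n$ units of $\bar h_t$.

Compute all $\bar h_t$ in $\mathsf{TC}^0$. At each time there are $O(n^2)$ candidate states, each named by an $O(\log n)$-bit displacement from the rounded value of $\bar h_t$. The successor of a candidate is also computable in $\mathsf{TC}^0$. Following successors from $h_0$ takes logarithmic space. ∎

## 6 Conclusion

In floating point, the recurrent form of one S4D or Mamba channel is as sequential as a general RNN, although its convolutional form lies in $\mathsf{TC}^0$. For a complex channel the simulation is online and uses asymptotically optimal precision. Linearity, diagonality and stability together do not guarantee that a recurrence can be reproduced in parallel. With a fixed rounding grid and no overflow, they do.

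Two questions are left open by our results. Is a gated real channel $\mathsf L$-complete at logarithmic precision? Does constant real decay have the same depth exponent as general RNNs?

## References

- Akiyama, S., Borbély, T., Brunotte, H., Pethő, A., and Thuswaldner, J. Generalized radix representations and dynamical systems I. *Acta Mathematica Hungarica*, 2005.
- Bennett, C. H. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 1989.
- Boneh, D., Bonneau, J., Bünz, B., and Fisch, B. Verifiable delay functions. *CRYPTO*, 2018.
- Chen, Y., Li, X., Liang, Y., Shi, Z., and Song, Z. The computational limits of state-space models and Mamba via the lens of circuit complexity. arXiv:2412.06148, 2024.
- Foerster, J. Nonlinear computation in deep linear networks. OpenAI blog, 2017.
- Goldschlager, L. M. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 1977.
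- Gu, A. and Dao, T. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- Gu, A., Goel, K., Gupta, A., and Ré, C. On the parameterization and initialization of diagonal state space models. *NeurIPS*, 2022.
- Hesse, W., Allender, E., and Barrington, D. A. M. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 2002.
- Karloff, H. J. and Ruzzo, W. L. The iterated mod problem. *Information and Computation*, 1989.
- Lefaucheux, E., Ouaknine, J., Purser, D., and Sharifi, M. Model checking linear dynamical systems under floating-point rounding. *TACAS*, 2023.
- Li, Z., Liu, H., Zhou, D., and Ma, T. Chain of thought empowers transformers to solve inherently serial problems. arXiv:2402.12875, 2024.
- Merrill, W., Petty, J., and Sabharwal, A. The illusion of state in state-space models. *ICML*, 2024.
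- Merrill, W. et al. Why are linear RNNs more parallelizable? 2026.
- Nowak, F., Cotterell, R., and Boumasmoud, R. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
- Petty, J., Merrill, W., and Sabharwal, A. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
- Shakerinava, M., Khavari, B., Ravanbakhsh, S., and Chandar, S. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

## A Hardness of Constant Decay

We prove Theorem 4.8. Membership in $\mathsf P$ is immediate. For hardness we reduce from evaluating a circuit of binary AND and OR gates, which is $\mathsf P$-complete under logspace reductions (Goldschlager, 1977).

A related result is the $\mathsf P$-completeness of iterated remainders (Karloff & Ruzzo, 1989), whose steps are neither monotone nor time-invariant. Our way of making rounding errors follow their own recurrence is borrowed from Pisot sequences and shift radix systems (Akiyama et al., 2005).

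### A.1 Encoding the Circuit as a Convolution

We may assume that each gate has distinct predecessors. Add two sources of value $1$. Connect one to every AND gate and both to every OR gate. Each gate now has at most four predecessors, and is true exactly when at least three are true.

Number the nodes $1,\dots,\nu$ topologically, with the output last. By padding, assume $\nu$ is sufficiently large. Set

$$Q=3\nu^2+1,\qquad \tau_v=v+Qv^2+Q^2v^3,\qquad n=\tau_\nu .$$

A sum $\tau_u+\tau_v+\tau_w$ determines the first three power sums of $u,v,w$, and hence the multiset $\{u,v,w\}$. The same follows for sums of two terms.

Let $\gamma_j=1/5$ if $j=\tau_v-\tau_u$ for a wire $u\to v$, and let $\gamma_j=0$ otherwise. Let $z_t$ be the value of node $v$ if $t=\tau_v$, and $0$ at other times. Let $e_t=z_t$ at source times, and $0$ otherwise. We claim that

$$\Big|\sum_{r<t}\gamma_{t-r}z_r-(z_t-e_t)\Big|\le\frac25 .\tag{2}$$

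Each nonzero term of the sum comes from a wire $u\to v$ and a true node $w$ with $t=\tau_w+\tau_v-\tau_u$.

If $t=\tau_y$, then $\{w,v\}=\{y,u\}$, so $w=u$ and $v=y$. The sum is then one fifth of the number of true predecessors of $y$, and (2) holds.

If $t$ is not a node time, then $u\notin\{v,w\}$. Any other such triple satisfies $\{w,v,u'\}=\{w',v',u\}$, which forces $u'=u$ and $\{w',v'\}=\{w,v\}$. There are thus at most two terms, and (2) holds again.

### A.2 Encoding the Convolution in One Number

Fix a rational $a_0\in I$. Let $K=4n$, and let $A$ be the least multiple of $2\cdot5^n$ above $2^Ka_0$. Then $A/2^K\to a_0$ as $n$ grows. With $\gamma(x)=\sum_j\gamma_jx^j$, define the power series

$$V(x)=\frac1{1-Ax-\gamma(x)},\qquad U(x)=(1-\gamma(x))V(x)=1+AxV(x).$$

Their coefficients satisfy $V_0=1$ and $V_j=AV_{j-1}+\sum_{i\le j}\gamma_iV_{j-i}$. Hence

$$AV_{j-1}\le V_j\le2^KV_{j-1},\qquad 5^jV_j\in\mathbb Z .$$

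So $U_0=1$, and $U_j=AV_{j-1}\le V_j$ is an even integer for $1\le j\le n$.

By the intermediate value theorem, some $\mu\in[A,A+1]$ satisfies $\mu=A+\sum_i\gamma_i\mu^{1-i}$. Comparing coefficients gives

$$1-Ax-\gamma(x)=(1-\mu x)(1+\omega(x)),\qquad \omega(x)=\sum_{j\ge1}x^j\sum_{i>j}\gamma_i\mu^{j-i}.$$

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. Then $\|\omega\|\le n/A\le1/2$, so $1/(1+\omega)=1+\xi$ with $\|\xi\|\le2n/A$. It follows that

$$(1-\mu x)V=1+\xi,\qquad(1-\mu x)U=1-\gamma+(1-\gamma)\xi .\tag{3}$$

Set

$$p=K(n+2),\qquad a=\mathrm{fl}\big(2^{-K}V_{n+1}/V_n\big),\qquad\hat\mu=2^Ka .$$

The first identity in (3) gives $|V_{n+1}-\mu V_n|\le1$. Hence $|\hat\mu-\mu|\le1/V_n+2^{K-p}\le2/V_n$. In particular $a\to a_0$, so $a\in I$ for large $n$.

Put $g_j=\hat\mu U_{j-1}-U_j$. For $j\le n$ we have $U_{j-1}\le V_n/A$. With the second identity in (3), this gives

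$$\sum_{j=1}^n|g_j-\gamma_j|\le\frac{2n^2}{A}+\frac{2n}{A}<\frac1{10}.\tag{4}$$

### A.3 Running the Channel

Define the integers $D_t=\sum_{r\le t}U_{t-r}z_r$, with $D_0=0$. Then

$$\hat\mu D_{t-1}=D_t-z_t+\sum_{r<t}g_{t-r}z_r .$$

By (2) and (4), the unique integer nearest to $\hat\mu D_{t-1}$ is $D_t-e_t$.

Since $a$ is a float in $(\frac12,1)$, the number $a2^p$ is an integer. So

$$h_0=2^{p-K},\qquad b_t=2^{-Kt}\big(2^{p-K}-a2^p+e_t\big)$$

are floats. We show by induction that $h_t=2^{-Kt}(2^{p-K}+D_t)$. The hypothesis gives

$$ah_{t-1}=2^{-Kt}\big(a2^p+\hat\mu D_{t-1}\big).$$

Here $0\le\hat\mu D_{t-1}\le n2^{Kn}+1=o(2^p)$. The bracket therefore lies in $[2^{p-1},2^p]$, where floats are integers, and it rounds to $a2^p+D_t-e_t$. Adding $b_t$ is exact and completes the induction.

All of $U_1,\dots,U_n$ are even, so $D_n\equiv z_n\pmod2$. Thus the bit of $h_n$ of weight $2^{-Kn}$ is the circuit's output.

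It remains to compute the instance in logarithmic space. The integer $5^jV_j$ is the coefficient of $x^j$ in $\sum_{k\le j}(5Ax+\gamma(5x))^k$, a polynomial with integer coefficients. So $V_n$, $V_{n+1}$, $a$ and all $b_t$ are computable in logarithmic space by the facts in Section 2.3. ∎
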